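# The power 4/3 in the Lezanski – Polyak – Lojasiewicz inequality and linear convergence of the gradient projection algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a function with four bounded derivatives on a smooth compact manifold without boundary of fixed dimension $m$. The Lezanski – Polyak – Lojasiewicz inequality with power $\beta$ is assumed on the initial sublevel set. With a constant step size the gradient projection algorithm converges linearly for $\beta=2$, but in general not for $\beta<2$. We prove that a choice of step sizes alone makes it converge linearly for every $\beta\geqslant 4/3$, in particular under the error bound condition with power $\alpha\geqslant 1/3$. Convexity, constant rank of the Hessian and regularity of the solution set are not required. The steps form cycles of length $3^m-1$ with backtracking, and they are computed from values and gradients. For $\beta<4/3$ the error after $k$ evaluations is $O(k^{-2\beta/(4-3\beta)})$. For $m\geqslant2$ both thresholds are exact in this class of functions: below them, the worst-case error of every deterministic method decays at best like a power of $k$. All constants depend on the manifold and its dimension.

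**Keywords:** Lezanski – Polyak – Lojasiewicz inequality, error bound condition, gradient projection algorithm, adaptive step size, linear convergence

## Introduction

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $\mathbb R^n$, and $B_r(a)$ for a closed ball. For a closed set $A$, the distance from $x$ to $A$ is $\varrho(x,A)$, and $P_Ax$ is a nearest point of $A$ (any one, if there are several).

Let $S\subset\mathbb R^n$ be a compact $C^\infty$ manifold without boundary of dimension $m$, with tangent subspaces $T_x$. We study the problem
$$\min_{x\in S}f(x).\tag{1}$$
Denote by $f_*$ its optimal value and by $\Omega_0$ its solution set. Put $g(x)=P_{T_x}f'(x)$, and for a starting point $x_0\in S$ put $S_0=\{x\in S: f(x)\leqslant f(x_0)\}$. A step of the *gradient projection algorithm (GPA)* is
$$y_k=P_S\big(y_{k-1}-t_kg(y_{k-1})\big),\qquad t_k>0.\tag{2}$$

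Its rate is usually derived from the *Lezanski – Polyak – Lojasiewicz (LPL) inequality*
$$\|g(x)\|^\beta\geqslant\nu\,(f(x)-f_*)\qquad\forall\,x\in S_0,\tag{3}$$
with $\beta\in(0,2]$ and $\nu>0$, or from the *error bound condition*
$$\varrho(x,\Omega_0)\leqslant\mu\|g(x)\|^\alpha\qquad\forall\,x\in S_0,\tag{4}$$
with $\alpha\in(0,1]$ and $\mu>0$. If $f$ and $S$ are real-analytic and all stationary points in $S_0$ belong to $\Omega_0$, then (3) holds with some $\beta>1$, by the Lojasiewicz gradient inequality (see [1, 2]) and compactness.

Balashov [1] deduced (3) with $\beta=2\alpha$ from (4). For a small constant step he obtained the linear rate when $\beta=2$ and the rate $O(k^{-\beta/(2-\beta)})$ otherwise. The latter is exact already for the function $u^4$, where $\beta=4/3$ and $\alpha=1/3$. It is also optimal for deterministic first-order methods on functions with a Lipschitz gradient when $1\leqslant\beta<2$ and the dimension may grow [3].

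On a fixed manifold it is natural to ask how much of this slowdown is caused by the constant step. Davis, Drusvyatskiy and Jiang [4] alternated short steps with Polyak steps and reached accuracy $\xi$ locally in $O(\ln^2(1/\xi))$ iterations. They assumed fourth-order growth and constant rank of the Hessian along the solution set. A shorter proof for convex functions is given in [5].

We determine the powers for which step sizes give a linear rate on the class of functions with four bounded derivatives. Theorem 3 gives this rate for $\beta\geqslant4/3$, with no extra logarithm and no structural assumption beyond (3). For $1<\beta<4/3$ it gives an exponent more than twice the classical one. Theorem 4 shows that for $m\geqslant2$ no deterministic method can lower the threshold. Theorem 1 transfers the upper bound to (4), where the threshold is $\alpha=1/3$.

Several ingredients have a history. Reciprocal eigenvalues are classical step sizes for quadratic functions; see [6]. Nested schedules of long and short steps appear in [7–9]. Our bounds on the derivatives of a nonnegative function follow Fefferman and Phong [10]. Related bounds for convex functions underlie the second-order methods of [11, 12]. The lower bound hides a valley from the method, in the spirit of [13]. The new point is that these bounds let a nested schedule of *length independent of the conditioning* do the work of a regularized Newton step (Lemma 3 and Theorem 2).

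## 1. Auxiliary facts

The following facts are standard consequences of compactness and the tubular neighborhood theorem; see [14].

**Proposition 1.** *The set $S$ is proximally smooth with some constant $R>0$, and $P_S$ is infinitely differentiable on $\{x:\varrho(x,S)<R\}$. There are $r,C>0$ such that every $x\in S$ has a chart*
$$\psi_x(u)=x+u+w_x(u),\qquad u\in T_x,\quad\|u\|\leqslant r,$$
*with $w_x(u)\perp T_x$, $w_x(0)=0$ and $w_x'(0)=0$. Its image contains $S\cap B_r(x)$, and its derivatives of orders $1,\dots,4$ are bounded by $C$. Moreover, $\|P_{T_x}-P_{T_y}\|\leqslant C\|x-y\|$ for $x,y\in S$.*

Let $\m\mathcal F_\Lambda$ be the class of $C^4$ functions on $\{x:\varrho(x,S)<R/2\}$ that are bounded by $\Lambda$ together with their derivatives up to order four. In Sections 1 and 2 we assume $f\in\mathcal F_\Lambda$.

For $x\in S$ consider the nonnegative function $\varphi=f\circ\psi_x-f_*$. Then $\varphi'(0)=g(x)$, and $H=\varphi''(0)=P_{T_x}g'(x)|_{T_x}$ is the Riemannian Hessian. The algorithm will use any symmetric operator $\widetilde H$ on $T_x$ with
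$$\|\widetilde H-H\|\leqslant\Lambda_1\|g(x)\|,\tag{5}$$
where $\Lambda_1$ is fixed. One choice is $H$ itself. Another, which costs $m$ gradients, is the symmetric part of the operator
$$v_i\mapsto\tau^{-1}P_{T_x}\big(g(P_S(x+\tau v_i))-g(x)\big),\qquad\tau=\|g(x)\|>0,$$
where $v_1,\dots,v_m$ is an orthonormal basis of $T_x$. By Taylor's formula it satisfies (5) with $\Lambda_1$ depending only on $S$ and $\Lambda$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $S,\Lambda,\Lambda_1$ and may change from line to line.

**Lemma 1.** *Let $y=\psi_x(u)$ and $q=\varphi'(u)$. Then $\|g(y)\|\leqslant\|q\|\leqslant C\|g(y)\|$. If $t>0$ and $\sigma=\|u\|+t\|q\|\leqslant c$, then*
$$P_S(y-tg(y))=\psi_x\big(u-t(I+B)q\big)$$
*for some operator $B$ with $\|B\|\leqslant C\sigma^2$.*

**Proof.** Put $G=\psi_x'(u)^T\psi_x'(u)=I+w_x'(u)^Tw_x'(u)$. Then $g(y)=\psi_x'(u)G^{-1}q$, whence $\|g(y)\|^2=(G^{-1}q,q)$ and $P_{T_x}g(y)=G^{-1}q$. This gives the first claim. Note also that $\|G^{-1}-I\|\leqslant C\|u\|^2$.

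Write the new point as $y^+=y-tg(y)+v$. Since $\|y^+-x\|\leqslant C\sigma\leqslant r$, we have $y^+=\psi_x(u^+)$ with $u^+=u-tG^{-1}q+P_{T_x}v$. The vector $v$ is normal to $S$ at $y^+$. As $g(y)\in T_y$, its length $\varrho(y-tg(y),S)$ is at most $Ct^2\|q\|^2$. Hence $\|P_{T_x}v\|\leqslant C\sigma\|v\|\leqslant C\sigma^2t\|q\|$. Thus $\|u^+-u+tq\|\leqslant C\sigma^2t\|q\|$, and $B$ can be taken of rank at most one. □

**Lemma 2.** *Put $\varepsilon=f(x)-f_*$ and $T(u)=\frac16\varphi'''(0)[u,u,u]$. There is $C_0=C_0(S,\Lambda)$ such that*
$$\varepsilon+(g(x),u)+\tfrac12(Hu,u)+T(u)+C_0\|u\|^4\geqslant0\qquad\forall\,u\in T_x.\tag{6}$$
*Consequently, for all $u\in T_x$,*
$$|(g(x),u)|+|T(u)|\leqslant C\big(\varepsilon+|(Hu,u)|+\|u\|^4\big),\tag{7}$$
$$\|g(x)\|\leqslant C\sqrt\varepsilon,\qquad(Hu,u)\geqslant-C\sqrt\varepsilon\,\|u\|^2.\tag{8}$$

**Proof.** For $\|u\|\leqslant r$, inequality (6) follows from $\varphi\geqslant0$ and Taylor's formula. For $\|u\|>r$ the terms of degrees one to three are $O(\|u\|^4)$, so it suffices to increase $C_0$.

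Apply (6) at $\pm u$. We see that the even part of the polynomial is nonnegative and bounds the modulus of the odd part $W(u)=(g(x),u)+T(u)$. Since
$$6T(u)=W(2u)-2W(u),\qquad6(g(x),u)=8W(u)-W(2u),$$
we obtain (7).

For $\varepsilon>0$, the first bound in (8) is (7) with $\|u\|=\sqrt\varepsilon$. The second is the nonnegativity of the even part at $\|u\|^2=\sqrt\varepsilon$. For $\varepsilon=0$ both are the usual conditions for a minimum. □

The next lemma belongs to linear algebra. Define words in the letters $1,\dots,m$ by
$$W_0=\varnothing,\qquad W_j=W_{j-1}\,j\,W_{j-1}\,j\,W_{j-1}.$$
Thus $W_1=11$ and $W_2=11211211$. The word $W_m$ has length $N=3^m-1$. Its $k$-th letter $j(k)$ is determined by the condition that $3^{j(k)-1}$ is the largest power of $3$ dividing $k$.

Let $\kappa_1\geqslant\dots\geqslant\kappa_m\geqslant1$ and $M=\operatorname{diag}(\kappa_i)$. We call an $m\times m$ matrix $E$ *$\theta$-admissible* if
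$$|E_{il}|\leqslant\frac{\theta}{\sqrt{\min\{\kappa_i,\kappa_l\}}}\qquad\forall\,i,l.$$

**Lemma 3.** *Let $D-I$ be $1$-admissible and let $F_1,\dots,F_N$ be $\theta$-admissible, $0<\theta\leqslant1$. For $p_0\in\mathbb R^m$ define*
$$d_k=-\frac{Mp_{k-1}}{\kappa_{j(k)}},\qquad p_k=p_{k-1}+(D+F_k)d_k,\qquad1\leqslant k\leqslant N.\tag{9}$$
*Let $d_k^0,p_k^0$ be the same vectors for $F_1=\dots=F_N=0$. There is $C_1$, depending only on $m$, such that for all $k$*
$$\|d_k\|+\|Mp_N\|\leqslant C_1\|p_0\|,\tag{10}$$
$$\|d_k-d_k^0\|+\|M(p_N-p_N^0)\|\leqslant C_1\theta\|p_0\|.\tag{11}$$

**Proof.** In this proof we use the maximum norm, constants depend only on $m$, and $p^i$ is the $i$-th coordinate of $p$. A *step of type $l$* is a map $p\mapsto p+d+Ed$, where $d=-Mp/\kappa_l$ and $E$ is any $2$-admissible matrix. Its *size* is $\|d\|$. Recursion (9) consists of such steps, taken along $W_m$.

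Put $\kappa_{m+1}=1$. We prove the following statement by induction on $j$.

$(A_j)$ *Suppose that $|p^i|\leqslant a$ for $i\leqslant j$ and $\kappa_i|p^i|\leqslant b$ for $i>j$. Then all steps along $W_j$, started at $p$, have size at most $C(a+b/\kappa_j)$, and the final vector satisfies $\|Mp\|\leqslant C(b+\sqrt{\kappa_{j+1}}\,a)$.*

For $j=0$ there are no steps and the statement is trivial. Let $j\geqslant1$. Replacing $(a,b)$ by $(a+b/\kappa_j,\ b+\sqrt{\kappa_{j+1}}\,a)$, we may assume that
$$a\leqslant\sqrt{\kappa_{j+1}}\,a\leqslant b\leqslant\kappa_ja.$$
We must then bound the sizes by $Ca$ and the final value of $\|Mp\|$ by $Cb$.

First consider one step of type $l\leqslant j$, and put $V=\max_{i>j}\kappa_i|p^i|$ (zero if $j=m$). For $i\geqslant j$,
$$\kappa_i|(Ed)^i|\leqslant2m\big(\sqrt{\kappa_i}\,\|d\|+V\big).\tag{12}$$
Indeed, for $s\leqslant i$ we have $|E_{is}|\leqslant2/\sqrt{\kappa_i}$. For $s>i$ we have $|E_{is}|\leqslant2$ and $|d^s|\leqslant V/\kappa_l\leqslant V/\kappa_i$.

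For $i>j$ we also have $|p^i+d^i|=(1-\kappa_i/\kappa_l)|p^i|\leqslant|p^i|$. So a step of size at most $Ca$ replaces $V$ by a number not exceeding $C(V+b)$. The number of steps is less than $3^m$. Hence
$$V\leqslant Cb\quad\text{as long as all preceding steps have size at most }Ca.\tag{13}$$

Apply $(A_{j-1})$, with the pair $(a,\kappa_ja)$, to the first copy of $W_{j-1}$. Its steps have size at most $Ca$, and after it $\|Mp\|\leqslant C\kappa_ja$.

The rest of $W_j$ consists of two blocks $j\,W_{j-1}$. Suppose that such a block starts with $\|Mp\|\leqslant Z$, where $Z\leqslant C\kappa_ja$. The step of type $j$ has size at most $Z/\kappa_j\leqslant Ca$, and $p^j+d^j=0$. By (12) and (13), after this step
$$|p^i|\leqslant\frac{CZ}{\kappa_j}\quad(i<j),\qquad\kappa_i|p^i|\leqslant C\Big(\frac Z{\sqrt{\kappa_j}}+b\Big)\quad(i\geqslant j).$$
By $(A_{j-1})$, the remaining steps of the block have size at most $Ca$, and the block ends with
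$$\|Mp\|\leqslant C\big(Z/\sqrt{\kappa_j}+b\big).$$
The first block therefore ends with $\|Mp\|\leqslant C(\sqrt{\kappa_j}\,a+b)\leqslant C\kappa_ja$. The second ends with $\|Mp\|\leqslant C(a+b)\leqslant Cb$. This proves $(A_j)$.

Statement $(A_m)$ with $a=b=\|p_0\|$ gives (10). To prove (11), replace every $F_k$ by $(s/\theta)F_k$ with $s\in[-1,1]$. The coordinates of $d_k$ and $Mp_N$ become polynomials in $s$ of degree at most $N$. By (10) they are bounded on $[-1,1]$ by $C\|p_0\|$. Markov's inequality bounds their derivatives there by $N^2C\|p_0\|$. Comparing $s=\theta$ with $s=0$ gives (11). □

## 2. The LPL inequality and the rate of the GPA

With four derivatives, the power $2\alpha$ of [1] can be improved.

**Theorem 1.** *Let $f\in\mathcal F_\Lambda$ satisfy (4). Then (3) holds with $\beta=\min\{1+\alpha,\,4\alpha\}$ and with $\nu$ depending only on $S,\Lambda,\alpha,\mu$. In particular, $\alpha\geqslant1/3$ implies $\beta\geqslant4/3$.*

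**Proof.** Let $x\in S_0$ and $\varrho=\varrho(x,\Omega_0)$. Since $g$ is bounded, it suffices to show that
$$f(x)-f_*\leqslant C\big(\varrho\|g(x)\|+\varrho^4\big).\tag{14}$$
For $\varrho\geqslant r$ this is clear. Otherwise use the chart at $x_*=P_{\Omega_0}x$, and write $x=\psi_{x_*}(u)$ with $\|u\|\leqslant\varrho$. Put $a=\frac12(Hu,u)$ and $b=T(u)$. Inequality (6) at $\pm2u$ gives $|b|\leqslant a/2+2C_0\varrho^4$. By Taylor's formula,
$$\varphi(u)\leqslant\tfrac32a+C\varrho^4,\qquad(\varphi'(u),u)\geqslant2a+3b-C\varrho^4\geqslant\tfrac12a-C\varrho^4.$$
Hence $\varphi(u)\leqslant3(\varphi'(u),u)+C\varrho^4$, and Lemma 1 yields (14). □

We now describe the step sizes. Let $x\in S$ and $\gamma>0$. Let $h_1\geqslant\dots\geqslant h_m$ be the eigenvalues of an operator $\widetilde H$ satisfying (5), and put $\lambda_i=\max\{h_i,\gamma\}$. The *cycle from $x$ with parameter $\gamma$* consists of the steps (2) with
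$$y_0=x,\qquad t_k=\frac1{\lambda_{j(k)}},\qquad k=1,\dots,N.\tag{15}$$
Its endpoint is $x^+=y_N$. The cycle is *accepted* if
$$f(x)-f(x^+)\geqslant\frac{\|g(x^+)\|^2}{4\gamma}.\tag{16}$$

Inequality (16) is the kind of decrease that one expects from a step of size $1/\gamma$. A single step guarantees it only for $\gamma$ comparable with the Lipschitz constant of the gradient. For a cycle, $\gamma$ may tend to zero together with the error.

**Theorem 2.** *There is $K=K(S,\Lambda,\Lambda_1)$ such that, for every $f\in\mathcal F_\Lambda$ and $x\in S$, the cycle from $x$ is accepted whenever $\gamma\geqslant K\sqrt{f(x)-f_*}$.*

**Proof.** Put $\varepsilon=f(x)-f_*$. If $\varepsilon=0$, then $g(x)=0$ and $x^+=x$. So let $\delta=\sqrt\varepsilon/\gamma\in(0,1/K]$. The constants below do not depend on $K$, which is taken large.

Work in an orthonormal eigenbasis $e_1,\dots,e_m$ of $\widetilde H$ and put
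$$\kappa_i=\lambda_i/\gamma,\qquad A=\operatorname{diag}(\lambda_i)=\gamma M,\qquad D=\operatorname{diag}\big(\max\{h_i,0\}/\lambda_i\big).$$
We have $0\leqslant D_{ii}\leqslant1$, and $D_{ii}<1$ only if $\kappa_i=1$. Thus $D-I$ is $1$-admissible. By (5) and (8), $h_m\geqslant-C\sqrt\varepsilon$ and
$$\|H-AD\|\leqslant C\sqrt\varepsilon=C\delta\gamma.\tag{17}$$
In particular, $|(Hu,u)|\leqslant C(Au,u)$.

*Step 1. The Hessian varies little on an ellipsoid.* Apply (7) at $u=\sqrt{\varepsilon/\lambda_i}\,e_i$. Since $\varepsilon\leqslant\lambda_i^2$, we get $|(g(x),e_i)|\leqslant C\sqrt{\varepsilon\lambda_i}$. Therefore the vector $p_0=A^{-1/2}g(x)$ satisfies
$$\|p_0\|\leqslant C\sqrt\varepsilon.\tag{18}$$

Next, let $u$ lie in the span of $e_i,\dots,e_m$, with $\|u\|=\sqrt{\lambda_i}$. Then (7) gives $|T(u)|\leqslant C\lambda_i^2=C\sqrt{\lambda_i}\,\|u\|^3$. By polarization,
$$|\partial_i\partial_l\partial_s\varphi(0)|\leqslant C\sqrt{\max\{\lambda_i,\lambda_l,\lambda_s\}}\qquad\forall\,i,l,s.$$

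Suppose that $\|u\|\leqslant r$ and $\|A^{1/2}u\|\leqslant\eta\gamma$, where $\delta\leqslant\eta\leqslant1$. Then $|u^s|\leqslant\eta\gamma/\sqrt{\lambda_s}$ and $\|u\|^2\leqslant\eta^2\gamma$. Taylor's formula gives
$$|\partial_i\partial_l\varphi(u)-H_{il}|\leqslant C\sum_s\sqrt{\max\{\lambda_i,\lambda_l,\lambda_s\}}\,\frac{\eta\gamma}{\sqrt{\lambda_s}}+C\eta^2\gamma\leqslant C\eta\sqrt{\gamma\max\{\lambda_i,\lambda_l\}}.$$
Divide by $\sqrt{\lambda_i\lambda_l}$ and use (17). For such $u$ we obtain that
$$A^{-1/2}\varphi''(u)A^{-1/2}-D\quad\text{is }C\eta\text{-admissible}.\tag{19}$$

*Step 2. The cycle has the form (9).* As long as $y_k=\psi_x(u_k)$, put
$$z_k=A^{1/2}u_k,\qquad p_k=A^{-1/2}\varphi'(u_k),\qquad d_{k+1}=-Mp_k/\kappa_{j(k+1)}.$$
Then $-t_k\varphi'(u_{k-1})=A^{-1/2}d_k$. We show by induction on $k$ that $y_k$ lies in the chart and
$$z_k-z_{k-1}=(I+B_k)d_k,\qquad p_k-p_{k-1}=(D+F_k)d_k,\tag{20}$$
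where $\|B_k\|\leqslant C\delta\leqslant1$ and $F_k$ is $C\delta$-admissible.

Assume this for all indices less than $k$. The vectors $d_1,\dots,d_k$ depend only on $F_1,\dots,F_{k-1}$, so (10) bounds their norms by $C_1\|p_0\|$. Put $\rho=2NC_1\|p_0\|$. By (18), $\rho\leqslant C\sqrt\varepsilon=C\delta\gamma$. Also,
$$\|z_{k-1}\|+2\|d_k\|\leqslant\rho,\qquad\rho^2/\gamma\leqslant C\delta\sqrt\varepsilon\leqslant C\delta.$$
Hence the ellipsoid $\mathcal E=\{u:\|A^{1/2}u\|\leqslant\rho\}$ lies in the domain of the chart, and Lemma 1 applies with $\sigma\leqslant\rho/\sqrt\gamma$. It gives the first formula in (20), with $B_k=A^{1/2}BA^{-1/2}$ and
$$\|B_k\|\leqslant C\sqrt{\kappa_1}\,\delta\sqrt\varepsilon\leqslant C\delta/\sqrt{\kappa_1}.$$
The last inequality holds because $\kappa_1\sqrt\varepsilon=\max\{h_1\delta,\sqrt\varepsilon\}\leqslant C$.

It follows that both $u_{k-1}$ and $u_k$ belong to $\mathcal E$. Averaging (19), with $\eta=C\delta$, over the segment between them, we get $p_k-p_{k-1}=(D+F)(z_k-z_{k-1})$ with a $C\delta$-admissible matrix $F$. The matrix $F_k=F+(D+F)B_k$ is $C\delta$-admissible as well, since the entries of its second term are at most $C\delta/\sqrt{\kappa_1}$. The constants obtained do not depend on those in the induction hypothesis. This proves (20).

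*Step 3. Comparison with a quadratic function.* Put $Q(z)=(p_0,z)+\frac12(Dz,z)$ and $z^0=\sum_kd_k^0$. In the unperturbed recursion, $p_N^0=p_0+Dz^0$, and the $i$-th coordinate of $p_0$ is multiplied by
$$\pi_i=\prod_{k=1}^N(1-t_k\lambda_iD_{ii}).$$
If $D_{ii}=1$, a step of type $i$ gives $\pi_i=0$. If $D_{ii}<1$, then $\lambda_i=\gamma$. In that case all factors lie in $[0,1]$, and one of them equals $1-D_{ii}$. Thus always $0\leqslant\pi_i\leqslant1-D_{ii}$. Since $\kappa_i=1$ whenever $\pi_i\neq0$, we have $\|Mp_N^0\|\leqslant\|p_0\|$.

The $i$-th coordinate contributes to $Q(z^0)$ the amount
$$-\frac{1-\pi_i^2}{2D_{ii}}\,(p_0^i)^2\quad\text{if }D_{ii}>0,\qquad-\gamma\sum_kt_k\,(p_0^i)^2\quad\text{if }D_{ii}=0.$$
In both cases this is at most $-\frac12(p_0^i)^2$. Hence $Q(z^0)\leqslant-\frac12\|p_0\|^2$.

By (10), (11) and (20),
$$\|z_N-z^0\|\leqslant C\delta\|p_0\|,\qquad\|Mp_N\|\leqslant(1+C\delta)\|p_0\|.$$
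Taylor's formula on the segment $[0,u_N]\subset\mathcal E$ and (19) give
$$f(x^+)-f(x)\leqslant Q(z_N)+C\delta\|z_N\|^2\leqslant-\big(\tfrac12-C\delta\big)\|p_0\|^2.$$
On the other hand, by Lemma 1,
$$\|g(x^+)\|^2\leqslant\|A^{1/2}p_N\|^2\leqslant\gamma\|Mp_N\|^2\leqslant(1+C\delta)\gamma\|p_0\|^2.$$
For large $K$ the last two inequalities imply (16). □

The unknown quantities $K$ and $f_*$ are eliminated by backtracking. Choose any $\gamma_0>0$. At *trial* $s=0,1,\dots$ stop if $g(x_s)=0$. Otherwise run the cycle from $x_s$ with parameter $\gamma_s$ and put
$$(x_{s+1},\gamma_{s+1})=\begin{cases}(x_s^+,\ \gamma_s/2)&\text{if the cycle is accepted},\\(x_s,\ 2\gamma_s)&\text{otherwise}.\end{cases}\tag{21}$$
The accepted cycles form one trajectory of (2) with positive step sizes. A trial, accepted or not, costs at most $3^m+m$ gradients and two values of $f$. The rule uses none of the constants $R,\Lambda,\nu,\beta,f_*$.

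**Theorem 3.** *Let $f\in\mathcal F_\Lambda$ satisfy (3), and let $x_s$ be given by (21). There are $C>0$ and $\vartheta\in(0,1)$, depending only on $S,\Lambda,\Lambda_1,\beta,\nu,\gamma_0$, such that for $s\geqslant1$*
$$f(x_s)-f_*\leqslant\begin{cases}C\vartheta^{\,s}&\text{if }\beta\geqslant4/3,\\[2pt]C\,s^{-2\beta/(4-3\beta)}&\text{if }\beta<4/3.\end{cases}\tag{22}$$
*If instead (4) holds with $\alpha\geqslant1/3$, then both $f(x_s)-f_*$ and $\varrho(x_s,\Omega_0)$ tend to zero at a linear rate.*

**Proof.** The numbers $\varepsilon_s=f(x_s)-f_*$ do not increase, so $x_s\in S_0$. Fix $\xi\in(0,1/2]$. We count the trials with $\varepsilon_s>\xi$.

By Theorem 2, a rejected trial has $\gamma_s<K\sqrt{\varepsilon_s}$. Hence $\gamma_s\leqslant\bar\gamma=\max\{\gamma_0,2K\sqrt{2\Lambda}\}$ for all $s$. At any moment, therefore, the number of rejected trials exceeds the number of accepted ones by at most $\log_2(\bar\gamma/\gamma_0)$. It suffices to count the accepted trials.

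Consider a trial with $\gamma_s\geqslant2K\sqrt{\varepsilon_s}$. It is accepted, and so is every later trial with parameter $\gamma_s/2$. Thus all later parameters are at most $\gamma_s/2$. The parameters of such trials lie in $[2K\sqrt\xi,\bar\gamma]$, so there are at most $C\ln(1/\xi)$ of them.

For every other accepted trial, (16) and (3) give
$$\varepsilon_s-\varepsilon_{s+1}\geqslant\frac{(\nu\varepsilon_{s+1})^{2/\beta}}{8K\sqrt{\varepsilon_s}}.$$
Fix $e>0$. If both $\varepsilon_s$ and $\varepsilon_{s+1}$ lie in $(e/2,e]$, the right-hand side is at least $(\nu e/2)^{2/\beta}/(8K\sqrt e)$. So the number of these trials with $\varepsilon_s\in(e/2,e]$ is at most
$$1+4K(2/\nu)^{2/\beta}\,e^{\,3/2-2/\beta}.$$
Sum over the values $e=2^{-i}\varepsilon_0>\xi$, $i\geqslant0$. For $\beta\geqslant4/3$ the power of $e$ is nonnegative, and the total is at most $C\ln(1/\xi)$. For $\beta<4/3$ the total is at most $C\xi^{3/2-2/\beta}$. This proves (22).

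The last claim follows from Theorem 1, condition (4) and the first bound in (8). □

Here are some consequences.

For real-analytic $f$ and $S$ we have $\beta>1$, provided that $S_0$ contains no stationary points outside $\Omega_0$. The rate (22) is then linear, or its exponent is more than twice the exponent $\beta/(2-\beta)$ of [1].

A quadratic function on a sphere satisfies the LPL inequality with $\beta=4/3$ near every stationary point [15]. Under the same proviso on $S_0$, the rate is therefore linear for every such problem, including the degenerate ones.

Condition (4) with $\alpha=1/3$ holds near an isolated minimizer of a $C^\infty$ function with fourth-order growth. Indeed, by the splitting lemma such a function is, in suitable coordinates, a positive definite quadratic form in some variables plus a function of the others whose leading term is a positive definite quartic form. Condition (4) with $\alpha=1/3$ also holds for the functions $u_1^2u_2^2+u_2^4$ and $u_1^2u_2^2$. For both of them the rank of the Hessian jumps along the solution set, so [4] does not apply. For the second, the solution set is not a manifold.

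## 3. The power 4/3 cannot be lowered

We now allow any deterministic method. It examines points one after another, learns the value and all derivatives of $f$ at each of them, and chooses the next point from this information. Its answer counts as an examined point.

**Theorem 4.** *Let $m\geqslant2$, $1<\beta<4/3$ and $x_0\in S$. There are $\Lambda,\nu,\mu,c>0$, depending only on $S$ and $\beta$, with the following property. For every deterministic method and every $k\geqslant1$ there is a $C^\infty$ function $f\in\mathcal F_\Lambda$ that has a unique minimizer on $S$, satisfies (3), satisfies (4) with $\alpha=\beta-1$, and is such that*
$$f(x)-f_*\geqslant c\,k^{-8\beta/(4-3\beta)}$$
*at each of the first $k$ examined points $x$ of $S$.*

**Proof.** In this proof constants depend only on $S$ and $\beta$.

*Step 1. A family of valleys.* For $w\in\mathbb R^m$ put
$$X(w)=1-\exp\Big(-\frac{\|w\|^2}{1-\|w\|^2}\Big)\quad\text{if }\|w\|<1,\qquad X(w)=1\quad\text{otherwise}.$$
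The function $X$ is smooth and nondecreasing in $\|w\|$. For $\|w\|\leqslant1/2$ it satisfies $X(w)\leqslant C\|w\|^2$ and $\|X'(w)\|\geqslant c\|w\|$.

Put $L=4k^2$ and fix a unit vector $e\in\mathbb R^{m-1}$. Call the intervals $[(i-1)k,ik)$, $i=1,\dots,2k$, *blocks*. They cover $[0,L/2)$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

A *route* is a function $\omega:\mathbb R\to[0,3k]$ that vanishes for $a\leqslant0$, is constant for $a\geqslant L/2$, and on each block passes from one value in $\{0,3,\dots,3k\}$ to another (possibly the same) along an affine copy of $\chi$. The first four derivatives of a route are bounded by an absolute constant. For $(a,b)\in\mathbb R\times\mathbb R^{m-1}$ put
$$\Phi_\omega(a,b)=X(w),\qquad w=w(a,b)=\Big(\frac{a-L}{2L},\ b-\omega(a)e\Big).$$
This function equals $1$ outside the closed *tube* $\{\|b-\omega(a)e\|\leqslant1\}$, and also outside $B_{4L}(0)$.

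Let $\tau=c_0L^{-\beta/(4-3\beta)}$ with $c_0=\min\{1,r/8\}$. Since $\beta>1$, we have $4L\tau\leqslant r/2$. Define
$$f\big(\psi_{x_0}(\tau a,\tau b)\big)=\tau^4\Phi_\omega(a,b),$$
put $f=\tau^4$ on the rest of $S$, and extend $f$ to the neighborhood of $S$ as $f\circ P_S$. Then $f\in\mathcal F_\Lambda$ with $\Lambda$ independent of $k$ and $\omega$. The minimum $f_*=0$ is attained only where $w=0$. Since $\|w(0,0)\|=1/2$, the set $S_0$ is given by $\|w\|\leqslant1/2$.

The chain rule gives $\|X'(w)\|\leqslant CL\|\Phi_\omega'(a,b)\|$. So on $S_0$ we have
$$\|g\|\geqslant c\,\frac{\tau^3}{L}\|w\|\geqslant c\,\tau^{4/\beta}\|w\|,\qquad f\leqslant C\tau^4\|w\|^2,$$
$$\varrho(\cdot,\Omega_0)\leqslant C\tau L\|w\|\leqslant C\tau^{4(\beta-1)/\beta}\|w\|.$$
As $\|w\|\leqslant1$, these bounds imply (3), and (4) with $\alpha=\beta-1$, uniformly in $k$ and $\omega$.

*Step 2. Choice of the route.* A point outside $S$ gives no more information than the germ of $f|_S$ at its projection, so we replace it by that projection. Points outside the chart give no information about $\omega$.

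We maintain a route $\omega$ and an integer $s$ with three properties:

- all answers given so far agree with $\omega$;
- $\omega$ is constant for $a\geqslant sk$;
- no examined point with $a\geqslant sk$ lies in the tube.

Initially $\omega=0$ and $s=0$.

Suppose that the method names a new point. At most $k$ points have been named, including this one. So one of the $k+1$ disjoint sets $\{\|b-3ie\|\leqslant1\}$, $i=0,\dots,k$, contains none of them. Take also the first block after the $s$-th that contains the coordinate $a$ of none of them. Leave $\omega$ unchanged before this block, let it pass to the value $3i$ on the block, and keep it constant afterwards. Let $s$ be the number of this block, and answer according to the new route.

The earlier answers remain valid. Near a point before the block, the function has not changed. An earlier point after the block lies outside both the old and the new tube, so both functions equal $1$ near it. The three properties are therefore preserved.

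Each round uses one free block and skips only blocks that contain named points. In $k$ rounds at most $k$ blocks are skipped, so the $2k$ blocks suffice.

For the final route, every examined point in the chart either lies outside the tube or has $a<L/2$. In both cases $\|w\|\geqslant1/4$. Hence at all examined points
$$f-f_*\geqslant X(e_1/4)\,\tau^4\geqslant c\,k^{-8\beta/(4-3\beta)},$$
where $e_1$ is a unit vector of $\mathbb R^m$. □

By Theorems 3 and 4, for $m\geqslant2$ a linear rate that is uniform over functions with four bounded derivatives is possible exactly when $\beta\geqslant4/3$ in (3), and exactly when $\alpha\geqslant1/3$ in (4). Whenever some deterministic method attains it, the GPA attains it too.

Three limitations remain.

- The cycle length is exponential in $m$, and we have not estimated the dependence of $K$ on $m$. For a Hessian of constant rank in high dimension the method of [4] is preferable.
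- Below the threshold, the exponents in Theorems 3 and 4 do not match.
- The functions in Theorem 4 are not analytic, and with more smoothness the methods that use higher derivatives [16] reach smaller $\beta$. We have not settled whether step sizes alone give a linear rate for every real-analytic function with $\beta<4/3$.
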